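\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Hopf points of Wilson--Cowan networks can unfold into chaos in the finite-size moment equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fluctuations in a network of $N$ neurons are often modelled by coupling the Wilson--Cowan rate equations to equations for the correlations. We ask how complicated these moment equations can be at the very onset of an oscillation, where both the amplitude and the correlations vanish as $N\to\infty$. Within distance $O(N^{-1/2})$ of a simple Hopf point, the models of Bressloff and of Buice, Cowan and Chow reduce to the same five-dimensional normal form. It depends separately on the three terms whose sum is the usual cubic Hopf coefficient, and gives explicit stability conditions for stationary correlated states and for cycles of half the mean-field period. We then construct an open set of excitatory--inhibitory networks of two logistic populations with a supercritical Hopf bifurcation and the following property. For every large $N$, on an interval of inputs of length of order $N^{-1/2}$, both moment systems have a chaotic attracting set. It has positive entropy, every nearby orbit has a positive Lyapunov exponent, and the correlation matrix on it is positive definite and of order $N^{-1/2}$. The proof uses the published computer-assisted theorem that the Shimizu--Morioka system has a Lorenz attractor, and no other numerical input.
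\end{abstract}

\section*{Introduction}

Cortical rhythms are produced by large but finite populations of noisy neurons. The simplest account of their onset is a Hopf bifurcation in the rate equations of Wilson and Cowan \cite{WC} for an excitatory and an inhibitory population. These equations are planar, so they cannot be chaotic. They also ignore fluctuations. Bressloff \cite{Br} and Buice, Cowan and Chow \cite{BCC} derived corrections from a master equation, in which the mean rates evolve together with their second moments.

Touboul and Ermentrout \cite{TE} studied the corrected equations as dynamical systems. They showed that both have the same limit as $N\to\infty$, the infinite-size model. In that model a Hopf point of the rate equations has five eigenvalues on the imaginary axis, and they left this degenerate bifurcation unclassified. By numerical continuation in one network they found two Hopf curves issuing from it, and a cycle of about half the mean-field period. They also observed chaos, at a fixed input well inside the oscillatory range.

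Complicated behavior of moment equations has been observed elsewhere, for instance in Gaussian approximations of coupled excitable units \cite{Zaks}. Schnoerr, Sanguinetti and Grima \cite{SSG} documented spurious oscillations in closures of chemical master equations. These studies are numerical. Rigorous work on small noise at a Hopf point, such as \cite{ADP}, concerns the stochastic process and not its truncations.

One might expect that chaos needs correlations large enough for the truncation to distort the mean field substantially. This suggests a question which does not seem to have been raised: \emph{can a chaotic attractor of the moment equations shrink onto an ordinary supercritical Hopf point as $N\to\infty$, with admissible correlations that tend to zero?} We prove that it can, for an open set of two-population logistic networks (Theorem~\ref{thm:main}). We know of no earlier proof of chaos in the equations of \cite{Br,BCC}.

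The last step of the proof follows a known strategy. The Shimizu--Morioka system appears as a scaling limit near symmetric triple instabilities \cite{VV,SST}; see \cite{KKST} for a recent rescaling close to ours. It has a Lorenz attractor \cite{CTZ}, and the instability of the orbits of such an attractor survives periodic forcing \cite{TS}. What is new here is the unfolding of the five-dimensional singularity, the identification in it of a resonance between mean and correlations that produces a triple instability, and the realization of this resonance by two logistic populations.

Section~1 introduces the models and three coefficients attached to a Hopf point. Section~2 derives the normal form and studies its stationary states and half-period cycles. Section~3 proves the existence of chaos. Two perturbation lemmas are proved in the appendix.

\section{Moment equations and their Hopf points}

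\subsection{The finite-size and infinite-size models}

Consider $M\ge2$ populations of sizes $N_i=\lambda_iN$. The proportions $\lambda_i>0$ are fixed and $N$ is treated as a real parameter. The Wilson--Cowan (WC) equations are $\dot\nu=F(\nu)$, with
\[
F_i(\nu)=-\alpha_i\nu_i+f_i(s_i),\qquad s=W\nu+I .
\]
Here $\alpha_i>0$, $W=(w_{ij})$, and the $f_i$ are positive $C^\infty$ functions. In the variables of \cite{TE}, the moment equations for $\nu$ and a symmetric matrix $\Delta$ are
\begin{equation}\label{eq:mom}
\begin{cases}
\dot\nu=F(\nu)+\frac12\sum_{k,l}\partial_k\partial_lF(\nu)\,\Delta_{kl},\\[2pt]
\dot\Delta=DF(\nu)\Delta+\Delta DF(\nu)^T+\frac1NQ(\nu).
\end{cases}
\end{equation}
In the Bressloff model, $\Delta$ represents the covariance and
\[
Q_{ij}=\delta_{ij}\big(\alpha_i\nu_i+f_i(s_i)\big)/\lambda_i .
\]
In the Buice--Cowan--Chow (BCC) model, the covariance is $\Delta+\operatorname{diag}(\nu_i/N_i)$ and
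\[
Q_{ij}=f_i'(s_i)w_{ij}\nu_j/\lambda_j+f_j'(s_j)w_{ji}\nu_i/\lambda_i .
\]
The infinite-size model is \eqref{eq:mom} without $Q$.

\subsection{Three coefficients of a Hopf point}

We take $I_1$ as the bifurcation parameter and assume:
\begin{itemize}
\item[(H)] At $I_1=I_H$, the WC system has a fixed point $\nu^*$ at which $A=DF(\nu^*)$ has simple eigenvalues $\pm i\omega$, $\omega>0$, and all other eigenvalues have negative real part. The continuation $\Lambda(I_1)$ of $i\omega$ along the branch of fixed points $\nu^*(I_1)$ satisfies $\Re\Lambda'(I_H)\neq0$.
\end{itemize}
Choose $q,p\in\C^M$ with $Aq=i\omega q$, $p^TA=i\omega p^T$ and $p^Tq=1$. Let $B=D^2F(\nu^*)$ and $C=D^3F(\nu^*)$, and put
\[
h_{11}=-A^{-1}B(q,\bar q),\qquad h_{20}=(2i\omega-A)^{-1}B(q,q),
\]
\begin{equation}\label{eq:abc}
a=p^TB(q,h_{11}),\qquad b=\tfrac12p^TB(\bar q,h_{20}),\qquad c=\tfrac12p^TC(q,q,\bar q).
\end{equation}
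These numbers may be computed in any affine coordinates, with $p$ and $q$ transformed accordingly. We shall use the combinations
\[
g=a+b+c,\qquad d=a+b,\qquad \gamma=2g-d=a+b+2c .
\]
For $a,b,c,d,g,\gamma$, the subscripts $1$ and $2$ denote real and imaginary parts. The number $g$ is the cubic coefficient of the usual Hopf normal form \cite{Ku}, and the WC bifurcation is supercritical when $g_1<0$.

The source term enters through
\begin{equation}\label{eq:kappa}
\kappa=\tfrac12p^TQ(\nu^*)\bar p=\sum_i\alpha_i\nu_i^*|p_i|^2/\lambda_i>0,
\end{equation}
which is the same for both models. Indeed, let $D=\operatorname{diag}(\nu_i^*/\lambda_i)$. In the Bressloff model $Q(\nu^*)=2\operatorname{diag}(\alpha_i)D$. In the BCC model one adds $AD+DA^T$, and $p^T(AD+DA^T)\bar p=0$.

\begin{lemma}\label{lem:planar}
Let $M=2$, and put $B_{20}=p^TB(q,q)$, $B_{11}=p^TB(q,\bar q)$, $B_{02}=p^TB(\bar q,\bar q)$. Then
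\[
a=\frac i\omega\big(B_{20}B_{11}-|B_{11}|^2\big),\qquad
b=-\frac i{2\omega}\Big(B_{20}B_{11}+\frac13|B_{02}|^2\Big).
\]
In particular $a_1=-2b_1$ and $d_1=-b_1$.
\end{lemma}

\begin{proof}
In the basis $q,\bar q$ we have $h_{11}=\frac i\omega(B_{11}q-\bar B_{11}\bar q)$ and $h_{20}=\frac1{i\omega}(B_{20}q+\frac13\bar B_{02}\bar q)$. Substitute these in \eqref{eq:abc}.
\end{proof}

\subsection{Logistic networks}

We call a network \emph{logistic} if $\alpha_i=1$ and $f_i(s)=f(s)=1/(1+e^{-s})$ for all $i$. Our examples are built with the next lemma, in which $\circ$ is the componentwise product.

\begin{lemma}\label{lem:logistic}
Let $K$ be an invertible real matrix, and let $\eta,\beta\in\R^M$ satisfy $\beta_i<\eta_i^2$. Put
\[
\ell_i=\sqrt{3\eta_i^2-2\beta_i},\quad
\nu_i^*=\frac12\Big(1-\frac{\eta_i}{\ell_i}\Big),\quad
w_{ij}=\frac{K_{ij}\,\ell_i}{\ell_j\nu_j^*(1-\nu_j^*)},\quad
I_i=f^{-1}(\nu_i^*)-(W\nu^*)_i .
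\]
Then $\nu^*$ is a fixed point of this logistic network. In the coordinates $x_i=(s_i-f^{-1}(\nu_i^*))/\ell_i$,
\[
A=K-\Id,\qquad B(u,v)=K(\eta\circ u\circ v),\qquad C(u,v,w)=K(\beta\circ u\circ v\circ w).
\]
If $A$ has the spectrum required in {\rm(H)}, then $\Lambda'=-p^TB(q,A^{-1}\mathbf e)/\ell_1$, where $\mathbf e=(1,0,\dots,0)^T$.
\end{lemma}

\begin{proof}
Since $\ell_i>|\eta_i|$, we have $0<\nu_i^*<1$. The currents satisfy $\dot s=-s+I+Wf(s)$. Expand this equation using
\[
f'=f(1-f),\qquad f''/f'=1-2f,\qquad f'''/f'=\tfrac12\big(3(1-2f)^2-1\big).
\]
The derivative of the fixed point with respect to $I_1$ is $-A^{-1}\mathbf e/\ell_1$, which gives the last formula.
\end{proof}

\section{Unfolding of the Hopf point}

We assume (H) and work in the window
\begin{equation}\label{eq:window}
\eps=N^{-1/4},\qquad \Re\Lambda(I_1)=\eps^2\mu,\qquad \nu=\nu^*(I_1)+\eps x,\qquad \Delta=\eps^2S,
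\end{equation}
with $\mu$ bounded. In a differential equation, $O(\eps^j)$ denotes $\eps^j$ times a function that is smooth in the variables, in $\mu$ and in $\eps\ge0$, on any prescribed bounded set once $\eps$ is small. The theorems of this section also hold for the infinite-size model, with the same proofs, if $\kappa$ is replaced by $0$ and $\eps$ is a free small parameter.

\subsection{The normal form}

At $\eps=0$, the equations for $(x,S)$ are linear, with operator $L(x,S)=(Ax,AS+SA^T)$. Its eigenvalues are those of $A$ and their pairwise sums. The critical ones are $0,\pm i\omega,\pm2i\omega$, and they are simple. The critical subspace is parametrized by $y=(z,n,m)\in\C\times\R\times\C$ through
\[
H_0(y)=\big(zq+\bar z\bar q,\ \ m\,qq^T+n(q\bar q^T+\bar qq^T)+\bar m\,\bar q\bar q^T\big).
\]
On it $L$ acts as $\omega R$, where $Ry=(iz,0,2im)$. Let $L_s$ be the restriction of $L$ to the complementary invariant subspace $E^s$. Its spectrum lies in the open left half-plane, and $E^s=\{0\}$ when $M=2$.

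\begin{theorem}\label{thm:nf}
Assume {\rm(H)}. For either moment system there is a polynomial map $H_\eps=H_0+O(\eps)$ such that, in the coordinates $(x,S)=H_\eps(y)+\eps^2v$ with $v\in E^s$, the equations are
\begin{equation}\label{eq:full}
\dot y=\omega_\eps Ry+\eps^2G(y)+O(\eps^3),\qquad \dot v=L_sv+O(\eps).
\end{equation}
Here $\omega_\eps=\omega+O(\eps^2)$ is a constant and $G$ is the vector field
\begin{equation}\label{eq:nf}
\begin{cases}
z'=\mu z+g\,(|z|^2z+2nz+m\bar z),\\
n'=2(\mu+2g_1|z|^2+a_1n)\,n+2\Re(gz^2\bar m)+2b_1|m|^2+2\kappa,\\
m'=2(\mu+2g|z|^2+dn)\,m+2gnz^2 .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal X_\eps$ be the vector field for $(x,S)$. We shall construct $H_\eps$ so that
\begin{equation}\label{eq:inv}
\mathcal X_\eps(H_\eps(y))=DH_\eps(y)\big(\omega_\eps Ry+\eps^2G(y)\big)+O(\eps^3).
\end{equation}
The Jacobian of $F$ at $\nu^*(I_1)$ is $A+\eps^2\mu A_1+O(\eps^4)$, where $p^TA_1q=1+i\omega_1$ for some real $\omega_1$. Put $\omega_\eps=\omega+\eps^2\mu\omega_1$.

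We first omit $Q$ and write $S=u_1u_1^T+u_2u_2^T$. Up to $O(\eps^3)$, the map $(x,u_1,u_2)\mapsto(x,S)$ carries the following system to $\mathcal X_\eps$:
\begin{align*}
\dot x&=Ax+\frac\eps2\Big(B(x,x)+\sum_kB(u_k,u_k)\Big)
+\eps^2\Big(\mu A_1x+\frac16C(x,x,x)+\frac12\sum_kC(x,u_k,u_k)\Big),\\
\dot u_k&=Au_k+\eps B(x,u_k)+\eps^2\Big(\mu A_1u_k+\frac12C(x,x,u_k)\Big).
\end{align*}
We look for $x=x^0+\eps x^1+\eps^2x^2$ and $u_k=u_k^0+\eps u_k^1+\eps^2u_k^2$ as polynomials in complex variables $z,\psi_1,\psi_2$ and their conjugates, where
\[
\dot z=i\omega_\eps z+\eps^2G_z,\qquad \dot\psi_k=i\omega_\eps\psi_k+\eps^2G_k .
\]
Take $x^0=2\Re(zq)$ and $u_k^0=2\Re(\psi_kq)$, and put $n=\sum_k|\psi_k|^2$ and $m=\sum_k\psi_k^2$.

Define the charge $j$ of a monomial as its number of unconjugated factors minus its number of conjugated factors. Its coefficient solves a linear equation with matrix $ij\omega-A$. This matrix is invertible unless $j=\pm1$, and for $j=1$ its range is $\ker p^T$. At order $\eps$ all charges are even, and we obtain
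\begin{align*}
x^1&=\Re\big(h_{20}(z^2+m)\big)+h_{11}(|z|^2+n),\\
u_k^1&=2\Re(h_{20}z\psi_k)+h_{11}(z\bar\psi_k+\bar z\psi_k).
\end{align*}
At order $\eps^2$ the equations are solvable when $G_z+i\mu\omega_1z$ and $G_k+i\mu\omega_1\psi_k$ equal $p^T$ applied to the charge-one parts of the respective forcing terms. The terms containing $A_1$ give $\mu(1+i\omega_1)z$ and $\mu(1+i\omega_1)\psi_k$. The others contribute as follows:
\begin{align*}
B(x^0,x^1)+\textstyle\sum_kB(u_k^0,u_k^1)&:\quad(a+b)(|z|^2z+2nz+m\bar z),\\
\tfrac16C(x^0,x^0,x^0)+\tfrac12\textstyle\sum_kC(x^0,u_k^0,u_k^0)&:\quad c\,(|z|^2z+2nz+m\bar z),\\
B(x^0,u_k^1)+B(x^1,u_k^0)&:\quad(a+b)(2|z|^2\psi_k+z^2\bar\psi_k)+an\psi_k+bm\bar\psi_k,\\
\tfrac12C(x^0,x^0,u_k^0)&:\quad c\,(2|z|^2\psi_k+z^2\bar\psi_k).
\end{align*}
Thus $G_z$ is the first line of \eqref{eq:nf}, and
\[
G_k=(\mu+2g|z|^2+an)\psi_k+(gz^2+bm)\bar\psi_k .
\]
The expressions $2\Re\sum_k\bar\psi_kG_k$ and $2\sum_k\psi_kG_k$ are the other two lines, without $\kappa$.

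Solve for $x^2$ and $u_k^2$ monomial by monomial. Then $x$ is a polynomial in $z,\bar z,n,m,\bar m$, and $u_k=2\Re(\psi_k\Pi)$, where $\Pi$ is a vector polynomial in the same quantities and does not depend on $k$. Hence $S$ is also a polynomial in them. This defines $H_\eps$. The terms of orders $1,\eps,\eps^2$ in \eqref{eq:inv} agree whenever $|m|\le n$, since all such pairs come from some $(\psi_1,\psi_2)$. Being polynomials, they agree everywhere.

Restoring $Q$ adds $\eps^2Q(\nu^*)+O(\eps^3)$ to $\dot S$. By \eqref{eq:kappa},
\[
Q(\nu^*)=2\kappa(q\bar q^T+\bar qq^T)+Q_0,\qquad p^TQ_0\bar p=0 .
\]
Since $0$ is a simple eigenvalue of $L$, there is a symmetric $S_0$ with $AS_0+S_0A^T=-Q_0$. Adding $\eps^2(0,S_0)$ to $H_\eps$ and $2\kappa$ to $n'$ gives \eqref{eq:inv}.

Finally, $(y,w)\mapsto H_\eps(y)+w$, with $w\in E^s$, is close to a linear isomorphism. It is therefore a diffeomorphism on any given ball for small $\eps$. Since $\mathcal X_\eps=L+O(\eps)$, equation \eqref{eq:inv} yields
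\[
DH_\eps(y)\big(\dot y-\omega_\eps Ry-\eps^2G(y)\big)+\eps^2(\dot v-L_sv)=O(\eps^3),
\]
and \eqref{eq:full} follows.
\end{proof}

The WC normal form contains only the sum $g=a+b+c$. The moment equations depend on the three terms separately, and we now show that this affects even their fixed points.

\subsection{Stationary correlated states}

Put
\[
\Theta=\max\{a_1,\ b_1,\ 2g_1-a_1\}.
\]

\begin{theorem}\label{thm:steady}
Assume {\rm(H)}. Fix $n>0$ with $a_1n^2\ne\kappa$, and let $\mu=-a_1n-\kappa/n$. For small $\eps$, the moment equations have a fixed point with $y=(0,n,0)+O(\eps)$ and $v=O(\eps)$. Up to $O(\eps^3)$, its eigenvalues near $0$, $\pm i\omega$ and $\pm2i\omega$ have the respective real parts
\[
\frac{2\eps^2}n(a_1n^2-\kappa),\qquad
\frac{\eps^2}n\big((2g_1-a_1)n^2-\kappa\big),\qquad
\frac{2\eps^2}n(b_1n^2-\kappa).
\]
It is exponentially stable if $\Theta n^2<\kappa$ and unstable if $\Theta n^2>\kappa$.
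\end{theorem}

\begin{proof}
The point $(0,n,0)$ is a zero of $G$. There $DG$ is diagonal, and multiplies $z,n,m$ by $\mu+2gn$, $2(\mu+2a_1n)$ and $2(\mu+dn)$ respectively. The second of these numbers is nonzero. The implicit function theorem, applied to $(\dot z,\eps^{-2}\dot n,\dot m,\dot v)=0$ at $\eps=0$, gives the fixed point. Its Jacobian is
\[
\begin{pmatrix}\omega_\eps R+\eps^2DG+O(\eps^3)&O(\eps^3)\\O(\eps)&L_s+O(\eps)\end{pmatrix}.
\]
Near the imaginary axis, the Schur complement changes the upper block by $O(\eps^4)$. The eigenvalues of $R$ are simple, so the formulas follow on substituting the value of $\mu$.
\end{proof}

The pairs of frequencies $\omega$ and $2\omega$ can cross the imaginary axis only at $\mu=-2g_1n$ and $\mu=-d_1n$, to leading order. For a supercritical WC bifurcation the first value is positive. For large $N$, this crossing therefore lies on the side where the WC system already oscillates.

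\begin{proposition}\label{prop:three}
If $M=2$ and $a_1\ne0$, then $\Theta>0$. There is a logistic network with $M=3$ and a supercritical Hopf point satisfying {\rm(H)} at which $\Theta<0$.
\end{proposition}

\begin{proof}
The first claim follows from $a_1=-2b_1$. For the second, apply Lemma~\ref{lem:logistic} with $\eta=(1,0,0)$ and $\beta=(-1,-1,-1)$. Take for $K$ the real circulant matrix with eigenvalue $-9$ on $(1,1,1)$ and eigenvalue $1+4i$ on $q=(1,e^{2\pi i/3},e^{4\pi i/3})$. Then $\omega=4$ and $p=\bar q/3$. The first diagonal entry of $(s-A)^{-1}K$ is
\[
\phi(s)=\frac13\Big(\frac{1+4i}{s-4i}+\frac{1-4i}{s+4i}-\frac9{s+10}\Big).
\]
We obtain $a=\frac13(1+4i)\phi(0)$, $b=\frac16(1+4i)\phi(8i)$ and $c=-\frac12(1+4i)$. Hence
\[
a_1=-\tfrac{29}{90},\qquad b_1=-\tfrac{25}{1476},\qquad c_1=-\tfrac12 ,
\]
so $g_1$ and $2g_1-a_1=a_1+2b_1+2c_1$ are negative. Finally, $\Re\Lambda'=1/(90\ell_1)\neq0$.
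\end{proof}

With two populations and $a_1\neq0$, the stationary branch must therefore lose stability inside the window. With three it can remain stable for every fixed $\mu$.

Taking $\kappa=0$, the three-population example also gives stable fixed points of the infinite-size model with $\Delta\ne0$. Such a $\Delta$ lies in the kernel of $S\mapsto DF\,S+S\,DF^T$. It is therefore a multiple of $\tilde q\bar{\tilde q}^T+\bar{\tilde q}\tilde q^T$, with $\tilde q$ the perturbed eigenvector, and the multiple is positive because $n>0$. So the absence of admissible stable correlated fixed points, proved for one population in \cite[Theorem~2]{TE}, does not extend to three.

\subsection{The half-period cycle}

Where $m\neq0$, write $m=re^{2i\theta}$ and $z=\zeta e^{i\theta}$, with $r>0$. The pairs $(\zeta,\theta)$ and $(-\zeta,\theta+\pi)$ describe the same state. In \eqref{eq:nf} we have $\theta'=2g_2|\zeta|^2+d_2n+(n/r)\Im(g\zeta^2)$. The variables $\mathbf y=(\zeta,n,r)$ obey a closed system $\mathbf y'=\Gamma(\mathbf y)$. With $\tilde\mu=\mu+d_1n$, it is
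\begin{equation}\label{eq:red}
\begin{cases}
\zeta'=\big[\tilde\mu+\gamma n+\bar g|\zeta|^2-i\frac nr\Im(g\zeta^2)\big]\zeta+gr\bar\zeta,\\
n'=2\tilde\mu n-2b_1(n^2-r^2)+2\kappa+4g_1n|\zeta|^2+2r\Re(g\zeta^2),\\
r'=2\tilde\mu r+4g_1r|\zeta|^2+2n\Re(g\zeta^2).
\end{cases}
\end{equation}
In the full system $\dot\theta=\omega+O(\eps^2)$, so $\tau=\eps^2\theta/\omega$ can serve as time. On compact subsets of $\{r>0\}$, equations \eqref{eq:full} become
\begin{equation}\label{eq:slow}
\frac{d\mathbf y}{d\tau}=\Gamma(\mathbf y)+O(\eps),\qquad \eps^2\frac{dv}{d\tau}=L_sv+O(\eps),
\end{equation}
with remainders that are smooth and $2\pi$-periodic in $\theta$.

\begin{theorem}\label{thm:half}
Assume {\rm(H)} and $b_1>0>d_1$. Fix $\mu>|d_1|\sqrt{\kappa/b_1}$, and put $n=\mu/|d_1|$ and $r=\sqrt{n^2-\kappa/b_1}$. For small $\eps$, the moment equations have a cycle of period $\pi/\omega+O(\eps^2)$ on which $\mathbf y=(0,n,r)+O(\eps)$. It is exponentially stable if
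\[
\gamma_1<0\quad\text{and}\quad|\gamma|\,n>|g|\,r,
\]
and unstable if either inequality is strictly reversed.
\end{theorem}

\begin{proof}
The point $(0,n,r)$ is a zero of $\Gamma$. There $D\Gamma$ consists of the blocks
\[
\zeta\mapsto\gamma n\zeta+gr\bar\zeta,\qquad
\begin{pmatrix}2n(d_1-2b_1)&4b_1r\\2d_1r&0\end{pmatrix}.
\]
The first has trace $2\gamma_1n$ and determinant $|\gamma|^2n^2-|g|^2r^2$. The second has negative trace and positive determinant.

Follow \eqref{eq:slow} from $\theta=0$ to $\theta=\pi$, and then replace $\zeta$ by $-\zeta$. After dividing its $n$ and $r$ components by $\pi\eps^2/\omega$, the fixed point equation of this map reads
\[
2\zeta=O(\eps^2),\qquad(\Gamma_n,\Gamma_r)=O(\eps),\qquad(e^{\pi L_s/\omega}-\Id)v=O(\eps).
\]
The implicit function theorem gives the cycle. By the Schur complement argument of Theorem~\ref{thm:steady}, the square of the map has multipliers $1+2\pi\eps^2\lambda/\omega+o(\eps^2)$, where $\lambda$ runs over the eigenvalues of $D\Gamma$. Its remaining multipliers are close to those of $e^{2\pi L_s/\omega}$.
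\end{proof}

This provides a general mechanism for half-period cycles like the one computed in \cite{TE}: to leading order the mean is at rest and the covariance ellipse rotates, returning to itself after half a turn. For $M=2$ the hypothesis $b_1>0>d_1$ reduces to $a_1<0$.

\section{Finite-size chaos}

When $\gamma$ and $r$ both tend to zero, three eigenvalues of $D\Gamma$ at the half-period cycle tend to zero. The two oscillatory instabilities of Theorem~\ref{thm:steady} then occur together, in $1{:}2$ resonance. Since $n^2-r^2=\kappa/b_1$, this can happen with $n>0$ only at finite size. We now show that it produces chaos.

\subsection{A robust criterion}

We use the following cone formulation of area expansion, adapted from the theory of pseudohyperbolic attractors \cite{TS,GKT}.

\begin{definition}
A smooth vector field on an open set $\mathcal D\subset\R^k$ has \emph{property} (E) if there are a nonempty open set $U$ with compact closure in $\mathcal D$, a time $T>0$, and a continuous function $V:\bar U\times\bigwedge^2\R^k\to\R$ with the following properties. Each $V(y,\cdot)$ is positively homogeneous of degree one and takes a positive value. For $T\le t\le2T$, the time-$t$ map $\Phi$ is defined on $\bar U$ and satisfies
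\begin{equation}\label{eq:E}
\begin{gathered}
\Phi(\bar U)\subset U,\\
V\big(\Phi(y),\textstyle\bigwedge^2D\Phi(y)\,\xi\big)>2V(y,\xi)\quad\text{whenever }y\in\bar U,\ \xi\ne0,\ V(y,\xi)\ge0 .
\end{gathered}
\end{equation}
\end{definition}

By compactness, \eqref{eq:E} persists under $C^1$-small changes of $\Phi$. Hence (E) is an open condition on the vector field. It is also preserved by affine changes of variables and constant rescalings of time. If $\Psi$ is a composition of $j$ maps satisfying \eqref{eq:E}, then
\begin{equation}\label{eq:growth}
\|D\Psi(y)\|^2\ge\|\textstyle\bigwedge^2D\Psi(y)\|\ge\mathrm{const}\cdot2^j\qquad(y\in\bar U),
\end{equation}
with a positive constant that depends only on $V$.

Our source of property (E) is the Shimizu--Morioka system
\begin{equation}\label{eq:SM}
X'=Y,\qquad Y'=X-\sigma Y-XZ,\qquad Z'=-\varrho Z+X^2 .
\end{equation}
Capi\'nski, Turaev and Zgliczy\'nski \cite{CTZ} proved that it has a Lorenz attractor for a nonempty open set of positive $(\sigma,\varrho)$. We fix one such pair and use only the following consequence. The flow $\varphi_t$ has a nonempty compact asymptotically stable invariant set that is pseudohyperbolic (see \cite{GKT}). That is, it carries a continuous invariant splitting $E^{ss}\oplus E^{cu}$, of dimensions $1$ and $2$, such that uniformly as $t\to\infty$,
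\begin{equation}\label{eq:PH}
\|D\varphi_t|_{E^{ss}}\|\,\|(D\varphi_t|_{E^{cu}})^{-1}\|\to0,\qquad|\det D\varphi_t|_{E^{cu}}|\to\infty .
\end{equation}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:SM}
For this pair $(\sigma,\varrho)$, system \eqref{eq:SM} has property {\rm(E)}.
\end{lemma}

\begin{lemma}\label{lem:pert}
Let $\mathcal G$ have property {\rm(E)} on $\mathcal D$, with data $U,T,V$. Let $\mathcal L$ be an $l\times l$ matrix, $l\ge0$, with spectrum in the open left half-plane, and put $\tilde U=U\times\{|v|<1\}$. There are a compact set $\mathcal K\subset\mathcal D\times\R^l$, a number $h_*>0$ and a function $\tilde V$ as in the definition such that the following holds. Consider a smooth system
\[
y'=\mathcal G(y)+R_1(t,y,v),\qquad hv'=\mathcal Lv+R_2(t,y,v),
\]
where $0<h<h_*$ and $\|R_i(t,\cdot)\|_{C^1(\mathcal K)}<h_*$ for all $t$. Then solutions starting in the closure of $\tilde U$ at any time $t_0$ stay in $\mathcal K$ until $t_0+2T$. For $T\le t\le2T$, the transition map from $t_0$ to $t_0+t$ satisfies \eqref{eq:E} with $\tilde U,\tilde V$.
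\end{lemma}

From now on we regard $\Gamma$ as a vector field on $\{0<r<n\}$.

\begin{theorem}\label{thm:transfer}
Assume {\rm(H)}, and suppose that $\Gamma$ has property {\rm(E)} at $\mu=\mu_0$. There are an open interval $\mathcal J\ni\mu_0$ and numbers $N_0,\chi>0$ such that the following holds for all $N\ge N_0$ and $\mu\in\mathcal J$. For each of the Bressloff and BCC flows $\varphi_t$, there is a nonempty bounded open set $\mathcal U$ of states $(\nu,\Delta)$ with these properties.
\begin{enumerate}
\item[i)] $\varphi_t(\bar{\mathcal U})\subset\mathcal U$ for all large $t$. Hence the $\omega$-limit set $\mathcal A$ of $\bar{\mathcal U}$ is a compact attracting set in $\mathcal U$.
\item[ii)] At every point of $\mathcal U$,
\[
\liminf_{t\to\infty}\frac1t\log\|D\varphi_t\|\ge\chi N^{-1/2}.
\]
\item[iii)] The topological entropy of $\varphi_1|_{\mathcal A}$ is at least $\chi N^{-1/2}$.
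\item[iv)] Uniformly along forward orbits of $\mathcal U$, $\nu-\nu^*=O(N^{-1/4})$ and $\Delta=O(N^{-1/2})$. If $M=2$, both eigenvalues of $\Delta$ exceed a positive constant times $N^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pert} to \eqref{eq:slow}, with $h=\eps^2$ and $\mathcal G=\Gamma|_{\mu=\mu_0}$. The remainders are small in $C^1$ with respect to $(\mathbf y,v)$, uniformly in $\tau$, when $\eps$ and $\mu-\mu_0$ are small. Let $\mathcal U$ be the set of states with $(\mathbf y,v)\in\tilde U$ and $\theta$ arbitrary.

A $\tau$-interval of length $s\ge T$ is a union of $\lfloor s/T\rfloor$ consecutive intervals with lengths in $[T,2T]$. Hence solutions from $\bar{\mathcal U}$ keep $(\mathbf y,v)$ in $\mathcal K$ forever, and lie in $\mathcal U$ once $\tau$ has increased by $T$. Since $\dot\tau\ge\eps^2/2$, this proves i).

The derivative of a transition map is obtained by restricting $D\varphi_t$ to $\{d\theta=0\}$ and projecting back onto $\{d\theta=0\}$ along the vector field. For fixed $N$, this projection is bounded, and the changes of coordinates distort norms by bounded factors. So \eqref{eq:growth}, with $j\ge\eps^2t/(2T)-1$, gives ii) with $\chi=(\log2)/(4T)$.

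For iii) we use a theorem of Burguet \cite{Bu}. For a $C^\infty$ map of a compact manifold and Lebesgue-almost every point, some limit of the empirical measures of that point has entropy at least its top Lyapunov exponent. Cut off the vector field outside a ball containing the forward orbit of $\bar{\mathcal U}$, and regard it as a vector field on a torus. For points of $\mathcal U$, the limit measures are supported in $\mathcal A$. Now ii) and the variational principle give iii).

The upper bounds in iv) follow from \eqref{eq:window}. For a real unit vector $u$,
\[
u^TSu=2n|q^Tu|^2+2\Re\big(m(q^Tu)^2\big)+O(\eps)\ge2(n-r)|q^Tu|^2+O(\eps).
\]
On $\mathcal K$, $n-r$ is bounded away from zero. If $M=2$, so is $|q^Tu|$, because $q,\bar q$ is a basis.
\end{proof}

\subsection{Resonance between the mean and the correlations}

\begin{proposition}\label{prop:res}
Let $a,b\in\C$ satisfy $b_1>0>d_1$ and $d_2\ne0$. There are values of $c$ arbitrarily close to $-d/2$ such that, for every $\kappa>0$, the field $\Gamma$ has property {\rm(E)} for some $\mu>0$.
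\end{proposition}

\begin{proof}
For $s>0$, system \eqref{eq:red} is invariant under
\[
(\zeta,n,r,\mu,\kappa,t)\mapsto(s^{1/2}\zeta,\ sn,\ sr,\ s\mu,\ s^2\kappa,\ t/s),
\]
so it suffices to treat one value of $\kappa$. It is also invariant under conjugating $\zeta$ and all coefficients, so we may assume $d_2<0$. We parametrize $c$ by $\gamma=d+2c$. Then $g=(d+\gamma)/2$, and $g_1g_2>0$ for small $\gamma$.

\emph{Parameters.} For small $\delta>0$, put
\[
n_0=\sqrt{\kappa/b_1+\delta^2},\qquad\mu=-d_1n_0 ,
\]
so that $(0,n_0,\delta)$ is a zero of $\Gamma$. Define the positive numbers
\[
k_0=2n_0(2b_1-d_1),\qquad
\Omega=\frac{8b_1|d_1|}{\varrho k_0},\qquad
k_1=\frac{\Omega^2}{2|g|^2},\qquad
k_2=\Big(\frac{k_1\Omega|g|}{4n_0g_1g_2}\Big)^{1/2}.
\]
They are smooth and positive in $(\delta,\gamma)$ near $(0,0)$. By the implicit function theorem, the equation
\begin{equation}\label{eq:gamma}
n_0\gamma=-\tfrac12\sigma\Omega\delta^2+i|g|\Big(\delta-\big(1+\tfrac{\sigma^2}4\big)k_1\delta^3\Big)
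\end{equation}
has a smooth solution $\gamma(\delta)=O(\delta)$. This determines $c$, which tends to $-d/2$ as $\delta\to0$.

\emph{Variables.} Choose $\upsilon\in\C$ with $\upsilon^2=ig/|g|$, and write $\zeta=\upsilon(\xi_1+i\xi_2)$. Introduce $X,P,Z,v$ by
\begin{gather*}
\xi_1=k_2\delta^{5/2}X,\qquad\xi_2=-\frac{k_2\Omega}{2|g|}\delta^{7/2}P,\\
r=\delta-k_1\delta^3Z,\qquad n=n_0-\frac{4b_1k_1}{k_0}\delta^4Z+\delta^{9/2}v .
\end{gather*}
Any fixed compact set in the new variables lies in $\{0<r<n\}$ for small $\delta$. On it, each remainder below is the indicated power of $\delta$ times a smooth function of $(X,P,Z,v,\delta^{1/2})$. We have $|\zeta|^2=O(\delta^5)$ and
\[
\tilde\mu=d_1(n-n_0)=\tfrac12\varrho\Omega k_1\delta^4Z+O(\delta^{9/2}).
\]
Since $\Re(g\upsilon^2)=-2g_1g_2/|g|$, we also have
\[
2n\Re(g\zeta^2)=-k_1\Omega\delta^5X^2+O(\delta^6).
\]
Using $\kappa=b_1(n_0^2-\delta^2)$, the last two equations of \eqref{eq:red} become
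\begin{align*}
r'&=k_1\Omega\delta^5(\varrho Z-X^2)+O(\delta^{11/2}),\\
n'&=-k_0(n-n_0)+4b_1\delta(r-\delta)+O(\delta^5)=-k_0\delta^{9/2}v+O(\delta^5).
\end{align*}
The bracket in the first equation equals $n_0\gamma+O(\delta^4)$, and $g\bar\upsilon/\upsilon=-i|g|$. Therefore
\begin{align*}
\xi_1'&=n_0\gamma_1\xi_1-(n_0\gamma_2+|g|r)\,\xi_2+O(\delta^{13/2}),\\
\xi_2'&=n_0\gamma_1\xi_2+(n_0\gamma_2-|g|r)\,\xi_1+O(\delta^{13/2}).
\end{align*}
By \eqref{eq:gamma},
\[
n_0\gamma_2+|g|r=2|g|\delta+O(\delta^3),\qquad
n_0\gamma_2-|g|r=-\frac{\Omega^2\delta^3}{2|g|}\Big(1+\frac{\sigma^2}4-Z\Big).
\]

\emph{The limit.} Multiply the time variable by $\Omega\delta^2$. In the new time,
\begin{align*}
X'&=-\tfrac\sigma2X+P+O(\delta^2),&
Z'&=-\varrho Z+X^2+O(\delta^{1/2}),\\
P'&=-\tfrac\sigma2P+\big(1+\tfrac{\sigma^2}4-Z\big)X+O(\delta),&
\Omega\delta^2v'&=-k_0|_{\delta=0}\,v+O(\delta^{1/2}).
\end{align*}
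With $Y=P-\sigma X/2$, the equations for $X,Y,Z$ are \eqref{eq:SM} up to $O(\delta^{1/2})$. Lemmas~\ref{lem:SM} and~\ref{lem:pert} give property (E) for every sufficiently small $\delta$.
\end{proof}

Here $\delta$ is fixed first, and $N$ is taken large afterwards in Theorem~\ref{thm:transfer}. No uniformity in $\delta$ is needed.

\subsection{A two-population network}

It remains to find the resonance $a+b+2c=0$ in an actual network. Consider the logistic network with
\begin{equation}\label{eq:net}
W=\begin{pmatrix}32&-32\\32&-32/3\end{pmatrix},\qquad
I_2=f^{-1}(\nu_0)-\frac{64}3\nu_0,\qquad
\nu_0=\frac12\Big(1-\sqrt{\frac58}\Big).
\end{equation}
Here $\nu_0\approx0.105$ and $I_2\approx-4.380$. We shall see that it has a Hopf point at $\nu^*=(\nu_0,\nu_0)$, for $I_1=f^{-1}(\nu_0)\approx-2.146$.

\begin{theorem}\label{thm:main}
Fix the proportions $\lambda_1,\lambda_2$. Every neighborhood of \eqref{eq:net} contains a nonempty open set of parameters $(W,I_2)\in\R^5$ for which the two-population logistic network has the following properties.
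\begin{enumerate}
\item[a)] The WC system has a nondegenerate supercritical Hopf bifurcation at some input $I_1=I_H$.
\item[b)] There are $0<\iota_-<\iota_+$ and $N_0,\chi>0$ such that, whenever
\[
N\ge N_0\qquad\text{and}\qquad\iota_-<\sqrt N\,(I_1-I_H)<\iota_+,
\]
both the Bressloff and the BCC equations have a chaotic attracting set with properties i)--iv) of Theorem~\ref{thm:transfer}.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:logistic} with
\[
K=\begin{pmatrix}3&-3\\3&-1\end{pmatrix},\qquad\eta_1=\eta_2=\eta=\sqrt{5/8},
\]
and $\beta$ close to $(\frac7{16},\frac7{16})$. At this value of $\beta$ we have $\ell_i=1$ and $\nu_i^*(1-\nu_i^*)=3/32$, which gives \eqref{eq:net}.

The matrix $A=K-\Id$ has eigenvalues $\pm i\omega$, with $\omega=\sqrt5$. Put $\vartheta=(2+i\omega)/3$, so that $|\vartheta|=1$. We may take
\[
q=(\vartheta,1)^T,\qquad p=\frac3{2i\omega}(1,-\bar\vartheta)^T,\qquad
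p_1q_1=\frac12-\frac i\omega,\qquad p_2q_2=\frac12+\frac i\omega .
\]
Using $p^TK=(1+i\omega)p^T$, we find
\[
B_{20}=\frac{7i}\omega\,\eta,\qquad
B_{11}=\Big(1+\frac{2i}\omega\Big)\eta,\qquad
B_{02}=\Big(-\frac43+\frac i{3\omega}\Big)\eta .
\]
Thus $B_{20}B_{11}=\eta^2(7i/\omega-14/5)$ and $|B_{11}|^2=|B_{02}|^2=9\eta^2/5$. By Lemma~\ref{lem:planar},
\[
a=-\frac78-\frac{23}{40}i\omega,\qquad
b=\frac7{16}+\frac{11}{80}i\omega,\qquad
d=-\frac7{16}(1+i\omega).
\]
These numbers do not depend on $\beta$, and they satisfy the hypotheses of Proposition~\ref{prop:res}. The remaining coefficient is
\[
c=\frac{1+i\omega}2\Big(\frac{\beta_1+\beta_2}2-\frac i\omega(\beta_1-\beta_2)\Big).
\]
The map $\beta\mapsto c$ is a linear isomorphism from $\R^2$ to $\C$, and it sends $(\frac7{16},\frac7{16})$ to $-d/2$. We can therefore choose $\beta$ arbitrarily close to this point so that $\Gamma$ has property (E) for some $\mu_0>0$.

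For such $\beta$, the number $g_1$ is close to $-7/32<0$. Moreover $-A^{-1}\mathbf e=(2/5,3/5)^T$, so $\Re\Lambda'=3\eta/(10\ell_1)>0$. Hence (H) and a) hold.

By the implicit function theorem the Hopf point persists for nearby $(W,I_2)$, and $a,b,c,\kappa$ vary continuously. Since (E) is an open condition, Theorem~\ref{thm:transfer} applies to all these networks. Finally, in the window,
\[
\mu=\Re\Lambda'(I_H)\,\sqrt N\,(I_1-I_H)+O(N^{-1/2}).
\]
So $\mu\in\mathcal J$ for large $N$ when $\sqrt N(I_1-I_H)$ lies in a short interval around $\mu_0/\Re\Lambda'(I_H)$. This proves b).
\end{proof}

For large $N$ these solutions are admissible: the rates lie in $(0,1)$, and the covariance is small and positive definite in both models. The theorem can also be read with the input fixed slightly above $I_H$. The moment equations are then chaotic for all sizes
\[
\iota_-^2\,(I_1-I_H)^{-2}<N<\iota_+^2\,(I_1-I_H)^{-2},
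\]
while the WC system has a small stable limit cycle.

\section{Discussion}

Near a Hopf point satisfying (H), the Bressloff and BCC models share the normal form \eqref{eq:nf}. A supercritical bifurcation of the rate equations can correspond in it to a stationary state that remains stable, to a cycle of half the expected period, or to chaos. Small correlations and a simple mean field therefore do not guarantee simple moment dynamics.

These are results about the moment equations. A master equation with bounded positive activation rates and linear inactivation rates defines an ergodic chain for each $N$, and its exact moments converge. For such a chain, the chaos of Theorem~\ref{thm:main} is produced by the truncation. The theorem shows that this failure can occur at every large size, for an open set of networks, and that checking whether the covariance is small and positive will not detect it.

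We have not estimated $N_0$ or the size of the open set of networks, and we do not claim that $\mathcal A$ is transitive. The theorem does not cover the particular parameters at which chaos was observed in \cite{TE}. Finally, Proposition~\ref{prop:res} needs $\kappa>0$. Whether the infinite-size model has chaotic attractors arbitrarily close to a Hopf point remains open.

\appendix
\section{Persistence of area expansion}

\begin{proof}[Proof of Lemma~\ref{lem:SM}]
Over the pseudohyperbolic set there is a continuous invariant splitting
\[
\textstyle\bigwedge^2\R^3=\bigwedge^2E^{cu}\oplus(E^{ss}\wedge E^{cu}),\qquad\xi=\xi^++\xi^- .
\]
Put $V=|\xi^+|-|\xi^-|$ and $J_t=|\det D\varphi_t|_{E^{cu}}|$. The map $\bigwedge^2D\varphi_t$ multiplies $|\xi^+|$ by $J_t$. It multiplies $|\xi^-|$ by at most a constant times
\[
\|D\varphi_t|_{E^{ss}}\|\,\|D\varphi_t|_{E^{cu}}\|=J_t\,\|D\varphi_t|_{E^{ss}}\|\,\|(D\varphi_t|_{E^{cu}})^{-1}\| .
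\]
By \eqref{eq:PH}, there is $T$ such that for $t\ge T$ the second factor is at most $J_t/2$, and $J_t>4$. If $\xi\ne0$ and $V\ge0$, the value of $V$ at the image is then at least $\frac12J_t|\xi^+|>2V$.

Extend the projection $\xi\mapsto\xi^+$ continuously, as a matrix-valued function, to a neighborhood of the set. By compactness, the inequality in \eqref{eq:E} holds for $T\le t\le2T$ on a smaller neighborhood, on which each $V(y,\cdot)$ still takes a positive value. An asymptotically stable compact set has a strict Lyapunov function. Take for $U$ a small sublevel set of it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $\varphi_t$ be the flow of $\mathcal G$, and let $\|e^{t\mathcal L}\|\le C_0e^{-\lambda t}$ with $\lambda>0$. Take for $\mathcal K$ the product of a compact neighborhood of $\bigcup_{0\le t\le2T}\varphi_t(\bar U)$ in $\mathcal D$ with the ball $\{|v|\le C_0+1\}$. We may assume $t_0=0$.

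While the solution is in $\mathcal K$ and $t\le2T$, variation of constants and Gronwall's inequality give
\[
|v(t)-e^{t\mathcal L/h}v(0)|\le C_0h_*/\lambda,\qquad y(t)-\varphi_t(y(0))=O(h_*).
\]
For small $h_*$ the solution therefore stays in $\mathcal K$. A solution $(\hat y,\hat v)$ of the variational equation satisfies
\begin{gather*}
\hat y'=D\mathcal G\big(\varphi_t(y(0))\big)\hat y+O(h_*)\big(|\hat y|+|\hat v|\big),\\
|\hat v(t)-e^{t\mathcal L/h}\hat v(0)|\le O(h_*)\sup_{s\le t}\big(|\hat y(s)|+|\hat v(s)|\big).
\end{gather*}
By Gronwall's inequality it is bounded on $[0,2T]$ by a constant times its initial norm. Inserting this bound shows that, as $h_*\to0$, the transition maps converge in $C^1$ to
\[
\Phi_t(y,v)=(\varphi_t(y),0),
\]
uniformly for $T\le t\le2T$. It thus suffices to verify \eqref{eq:E} for this compact family of maps.

Clearly $\Phi_t$ maps the closure of $\tilde U$ into $\tilde U$. Let $\mathcal P$ be the projection of $\bigwedge^2(\R^k\times\R^l)$ onto $\bigwedge^2\R^k$ induced by $(y,v)\mapsto(y,0)$, and put
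\[
\tilde V\big((y,v),\xi\big)=V(y,\mathcal P\xi)-|\xi-\mathcal P\xi| .
\]
If $\xi\ne0$ and $\tilde V\ge0$, then $\mathcal P\xi\ne0$ and $V(y,\mathcal P\xi)\ge0$. The image of $\xi$ is $\bigwedge^2D\varphi_t(y)\,\mathcal P\xi$, which lies in $\bigwedge^2\R^k$. The value of $\tilde V$ there exceeds $2V(y,\mathcal P\xi)\ge2\tilde V((y,v),\xi)$, as required.
\end{proof}

\end{document}
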